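\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}

\begin{document}

\title{Phase Transitions in Community Detection:\\
The Ground State Jumps for Four or More Groups at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zero-temperature inference in the stochastic block model means finding the
most likely partition of the network. A solvable toy model of this problem has
a first-order detectability transition for $q>2$ groups, whereas Bayesian
inference is expected to have one only for $q>4$. We study the exact ground
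state, the minimum $q$-section, for equal assortative groups and large constant
average degree $c$. We prove that its transition is first order for every
$q\ge4$: its overlap with the true labels jumps from a value that tends to zero
as $c\to\infty$ to a value bounded below independently of $c$. We also prove
that there is a second, strictly higher threshold, up to which an extensive
energy barrier separates the ground state from the best uncorrelated
partitions. The second threshold lies strictly above the Kesten--Stigum bound
and grows without bound with $q$. For $q=4$ the first threshold also lies
strictly above that bound, so at large degree maximum likelihood misses the
detectability threshold. The case $q=3$ remains open.
\end{abstract}

\maketitle

\section{Introduction}

The oldest way to look for communities is to divide a network into groups with
as few links between them as possible. In the stochastic block model (SBM) with
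$q$ equal assortative groups, this gives the maximum a posteriori estimate, or
equivalently the ground state of a Potts Hamiltonian. The rigorous theory of
detectability has mostly concerned a different estimator, built from the
posterior marginals. The cavity method predicts that its transition is
continuous, and located at the Kesten--Stigum (KS) bound, for $q\le4$, and that
it is first order for $q>4$~\cite{DKMZ}. Detection is possible in polynomial
time above the KS bound~\cite{Mas,AS}. It is impossible below the bound for
$q=2$~\cite{MNS}, and for $q=3,4$ at large degree~\cite{MSS}; see~\cite{OAI}
for recent results at all degrees.

Much less is known about the ground state. Reichardt and Leone~\cite{RL}
studied it with the zero-temperature cavity method. Ver Steeg, Moore, Galstyan
and Allahverdyan~\cite{VMGA} simplified that method by breaking ties at random,
and obtained a toy model that can be solved for any $q$. It has a first-order
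transition for all $q>2$. It also has a range of parameters where an accurate
solution coexists with a locally stable paramagnetic one, and the upper end of
this range appears to increase with $q$. As those authors stress, the toy model
is not exact. The true ground state is glassy, so one cannot tell from the toy
model which of these features belong to zero-temperature inference and which to
the approximation.

At large degree, the optimal cut is given by a mean-field spin
glass~\cite{DMS,Sen}, and Parisi formulas are available for the Potts
case~\cite{Pan,BS,CM}. These formulas do not by themselves reveal the order of
the transition. First-moment arguments~\cite{BMNN} locate the threshold up to
constants for large $q$. Replica calculations for the Gaussian version of $q=2$
indicate that maximum likelihood has a continuous transition at the KS
bound~\cite{JMR}. The closest rigorous analogue of our results that we know is
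for tensor PCA on the sphere, where the spin glass is explicitly solvable.
There the maximum likelihood estimator jumps, and it does so exactly at the
information-theoretic threshold~\cite{JLM}.

\paragraph*{Our Contributions.}
We show that, for every $q\ge4$ and at large degree, the exact ground state has
the features seen in the toy model. Its overlap with the true labels jumps. The
paramagnetic solution stays locally stable up to a strictly higher threshold,
which exceeds the KS bound and diverges with $q$. For $q=4$ the jump itself
occurs strictly above the KS bound. Thus with four groups the ground state and
Bayesian inference differ both in the location and in the order of the
transition. We do not settle $q=3$.

The proof does not require solving the spin glass. We show that its response to
a weak field pointing toward the true labels has a strictly positive cubic
term, which forces a first-order transition as in Landau theory. The sign comes
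from an inequality between the densities of two-way and three-way ties among
the labels of a node. The main difficulty is that the field also changes the
pattern of replica symmetry breaking, which could cancel the cubic term. We
prove that for $q\ge4$ this effect is of higher order.

\section{Stochastic Block Models}

Let $N$ be a multiple of $q$, and write $r=q-1$. A labeling
$\sigma\in\{1,\dots,q\}^N$ is \emph{balanced} if each label is used $N/q$
times. The true labeling $\tau$ is balanced. Two nodes are linked independently
with probability $\pin$ if they have the same true label and $\pout$ otherwise.
As in~\cite{VMGA}, put
\[
c=N(\pin+r\pout)/q,\qquad \delta=N(\pin-\pout)/q .
\]
We write $\delta=\lambda\sqrt c$, so that the KS bound is $\lambda=1$. ``With
high probability'' refers to $N\to\infty$ with $c$ and $\lambda$ fixed.

Represent the labels by vectors $e_1,\dots,e_q$ in $V=\R^r$ with
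$\ip{e_a}{e_b}=q\delta_{ab}-1$. Then $\sum_ae_a=0$ and
$q^{-1}\sum_ae_ae_a^T=I$, and the permutation group $S_q$ acts orthogonally and
irreducibly on $V$. The probability of the link $ij$ is
$(c+\delta\ip{e_{\tau_i}}{e_{\tau_j}})/N$. With $A$ the adjacency matrix,
define the score
\[
S(\sigma)=\frac1{N\sqrt c}\sum_{i<j}\Big(A_{ij}-\frac cN\Big)
\ip{e_{\sigma_i}}{e_{\sigma_j}} .
\]
A \emph{ground state} is a balanced labeling that maximizes $S$. Among balanced
labelings, each additional link within groups raises $S$ by $q/(N\sqrt c)$. So
the ground states are the minimum $q$-sections, and for $\delta>0$ they are the
maxima of the posterior under the uniform prior on balanced labelings.

We measure success by the \emph{overlap}
\[
m(\sigma)=\|M(\sigma)\|\le\sqrt r,\qquad
M(\sigma)=\frac1N\sum_ie_{\sigma_i}e_{\tau_i}^T ,
\]
where $\|\cdot\|$ is the Frobenius norm. The fraction of correct labels, after
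the best renaming of the groups, lies between $(1+m^2)/q$ and
$(1+\sqrt r\,m)/q$. Let $S[x,y]$ be the largest score of a balanced labeling
with $x\le m(\sigma)\le y$.

\begin{theorem}[First-order transition]\label{t1}
Let $q\ge4$. There are $\lambda_1>0$ and $m_*>0$, depending only on $q$, with
the following property. For every $\epsilon\in(0,m_*)$ and $\Lambda<\infty$
there is a $c_0$ such that, if $c\ge c_0$ and $0<\lambda\le\Lambda$, then with
high probability:
\begin{enumerate}
\item[(a)] no ground state has overlap in $[\epsilon,m_*]$;
\item[(b)] if $\lambda\le\lambda_1-\epsilon$, every ground state has overlap
less than $\epsilon$;
\item[(c)] if $\lambda\ge\lambda_1+\epsilon$, every ground state has overlap
greater than $m_*$.
\end{enumerate}
\end{theorem}

Part (a) includes the values of $\lambda$ near $\lambda_1$. The overlap
therefore skips an interval at each fixed large $c$, and not only in the limit.

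\begin{theorem}[Stability of the paramagnetic solution]\label{t2}
Let $q\ge4$. There is a $\lambda_2>\max(\lambda_1,1)$, depending only on $q$,
such that:
\begin{enumerate}
\item[(a)] If $\lambda<\lambda_2$ and $x>0$ is small enough, then for all large
$c$, with high probability,
\[
S[x,2x]\le S[0,x]-(\lambda_2-\lambda)x^2/8 .
\]
\item[(b)] If $\lambda\ge\lambda_2$ and $x>0$, there are $\epsilon\in(0,x)$ and
$\kappa>0$ such that for all large $c$, with high probability,
$S[\epsilon,x]\ge S[0,\epsilon]+\kappa$.
\end{enumerate}
Moreover $\lambda_1\le2\sqrt{(\log q)/r}$ and
$\lambda_2\ge\frac12\sqrt{r/\log q}$.
\end{theorem}

Exchanging two labels changes $m$ by $O(1/N)$. Hence for
$\lambda_1<\lambda<\lambda_2$, any sequence of exchanges that leads from the
best nearly uncorrelated partition to a ground state must pass through
partitions that cut $\Omega(N\sqrt c)$ more links than either. This is the
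counterpart of the ``hard but detectable'' regime of~\cite{VMGA}. The upper
bound on $\lambda_1$ is the usual first-moment bound~\cite{BMNN}.

\begin{theorem}[Four groups]\label{t3}
For $q=4$ we have $\lambda_1>1$.
\end{theorem}

The proofs use $\tau$ only through $M(\sigma)$. The theorems therefore also
hold for the minimum $q$-section when the true groups have size $N/q+o(N)$, for
instance when the $\tau_i$ are independent and uniform.

\section{Zero-temperature Inference at Large Degree}

Below, $K$ and the constants in $O(\cdot)$ depend only on $q$ unless we say
otherwise.

\subsection{Gaussian couplings}

Let $W_{ij}$ be independent standard Gaussians, and define
\[
H(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j}W_{ij}\ip{e_{\sigma_i}}{e_{\sigma_j}},
\qquad
\hat S_\lambda(\sigma)=\frac{H(\sigma)}N+\frac\lambda2m(\sigma)^2 .
\]
The covariance of $H(\sigma)$ and $H(\sigma')$ is $\frac N2\|R\|^2$, where
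$R=N^{-1}\sum_ie_{\sigma_i}e_{\sigma'_i}^T$. The following comparison is of the
kind proved in~\cite{DMS,Sen}.

\begin{lemma}\label{univ}
Let $\lambda\le\Lambda$, let $c$ be large, and let $\mathcal B_N$ be nonempty
deterministic sets of labelings. With high probability,
$|\max_{\mathcal B_N}S-\max_{\mathcal B_N}\hat S_\lambda|\le K_\Lambda c^{-1/6}$.
\end{lemma}

\begin{proof}
We have $\E S=\lambda m^2/2+O(1/N)$. The variables
$(A_{ij}-\E A_{ij})/\sqrt c$ have variance $(1+O(c^{-1/2}))/N$ and third
absolute moment $O(1/(N\sqrt c))$. Replace the maximum by
$(\beta N)^{-1}\log\sum e^{\beta NS}$, at a cost of $(\log q)/\beta$. The
second and third derivatives of this function in any one variable are
$O(\beta/N)$ and $O(\beta^2/N)$. Replacing the variables one at a time by
Gaussians of variance $1/N$ changes its mean by $O((\beta+\beta^2)/\sqrt c)$.
Take $\beta=c^{1/6}$. Both maxima have variance $O(1/N)$, by the Efron--Stein
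and Gaussian Poincar\'e inequalities.
\end{proof}

For an $r\times r$ matrix $L$, the ground state energy in a field is
\[
G(L)=\lim_{N\to\infty}\E\max_{\sigma\text{ balanced}}
\Big[\frac{H(\sigma)}N+\ip L{M(\sigma)}\Big],\qquad E_0=G(0).
\]
We show next that this limit exists. It is $\sqrt r$-Lipschitz in $L$.

\subsection{The Parisi formula in a field}

Fix $\beta<\infty$. Let $\mathcal U_\beta$ be the set of nondecreasing
right-continuous functions $\gamma:[0,1]\to[0,\beta]$ with $\gamma(1)=\beta$.
We regard $d\gamma$ as a measure of mass $\beta$ on $[0,1]$, with an atom
$\gamma(0)$ at the origin. Let $\Phi=\Phi_\gamma$ solve
\begin{equation}\label{pde}
\partial_t\Phi+\tfrac12\big(\Delta\Phi+\gamma(t)|\nabla\Phi|^2\big)=0,\qquad
\Phi(1,x)=\frac1\beta\log\sum_ae^{\beta\ip x{e_a}}
\end{equation}
on $[0,1]\times V$, and put
\[
P_\beta(\gamma,L)=\frac1q\sum_a\Phi(0,Le_a)-\frac r2\int_0^1t\gamma(t)\,dt .
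\]

\begin{proposition}\label{parisi}
The limit $G(L)$ exists, and $G(L)\le P_\beta(\gamma,L)$ for all $\beta$,
$\gamma$ and $L$. For $h\in\R$,
\[
G(hI)\ge\inf_{\gamma\in\mathcal U_\beta}P_\beta(\gamma,hI)-(\log q)/\beta .
\]
\end{proposition}

At $h=0$ this follows from Bates and Sohn~\cite{BS}. We adapt their idea of
combining symmetry with differentiability; see also~\cite{Chen}.

We use the following result of Chen and Mourrat~\cite[Theorems 1.1, 1.2 and
Eq.~(1.14)]{CM}. Take $n$ spins $s_i$, each with a finite reference measure
$\nu$ on the unit ball of $\R^d$. Let $\mathcal H$ be a centered Gaussian field
with covariance $n\xi(n^{-1}\sum_is_is_i'^T)$, where $\xi$ is an everywhere
absolutely convergent power series with $\xi(0)=0$, convex on positive
semidefinite matrices. Then
\begin{equation}\label{cm}
f:=\lim_n\frac1n\E\log\int
e^{\mathcal H(s)-\frac n2\xi(n^{-1}\sum_is_is_i^T)}d\nu^{\otimes n}
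=\inf_\rho\Big\{\Psi(\rho)+\frac12\int_0^1\xi^*(\rho(u))\,du\Big\}.
\end{equation}
The infimum is over bounded increasing paths of positive semidefinite matrices,
and $\xi^*(\rho)=\sup_{\pi\succeq0}[\ip\rho\pi-\xi(\pi)]$. The functional
\[
\Psi(\rho)=\E\log\iint e^{\ip{w(\alpha)}s-\ip s{\rho(1)s}/2}\,
d\nu(s)\,d\mathfrak R(\alpha)
\]
is the free energy of one spin in a Gaussian field $w$ with covariance
$\rho(\alpha\wedge\alpha')$ on the Ruelle cascade $\mathfrak R$. It is
Lipschitz in $L^1$. The infimum is attained at $\rho=\nabla\xi(\pi)$, where
$\pi=-2\,\partial_\rho\Psi$ is an increasing path. By Gaussian integration by
parts, $\pi(u)$ is an average of matrices $ss'^T$, so $\tr\pi\le1$.

\begin{proof}[Proof of Proposition~\ref{parisi}]
Divide the nodes into $n=N/q$ blocks, each containing one node from each true
group. A block carries the unit spin
$s=(e_{\sigma_1},\dots,e_{\sigma_q})/\sqrt{qr}\in V^q$, to which $\nu$ gives
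weight $\exp(\beta\sum_a\ip{e_{\sigma_a}}{Le_a+y})$. Here $y\in V$ is an
auxiliary uniform field. Then $\mathcal H=\beta H$ corresponds to
$\xi(\pi)=\frac{q\beta^2}2\|r\sum_a\pi^{aa}\|^2$, where the $\pi^{aa}$ are the
diagonal blocks.

\emph{Balance.} The limit $f(y)$ is convex and tends to infinity with $|y|$. At
each $y$ it is touched from above by a differentiable function, obtained by
freezing the optimal $\rho$ in~\eqref{cm}. So $f$ is differentiable, and its
gradient vanishes at a minimizer. At that $y$, a Chernoff bound and Gaussian
concentration show that labelings with $|N^{-1}\sum_ie_{\sigma_i}|>\eta$ have
exponentially small weight, for every $\eta>0$. Any other labeling can be
balanced by changing $O(\eta N)$ labels. This changes $H$ by $O(\sqrt\eta N)$,
since $W$ has operator norm $O(\sqrt N)$, and it loses entropy $o_\eta(1)N$.
On balanced labelings $y$ has no effect, and the term subtracted in the
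exponent of~\eqref{cm} is $N\beta^2r/4$. Therefore
\[
F_\beta(L):=\lim_N\frac1{\beta N}\E\log\sum_{\sigma\text{ balanced}}
e^{\beta H+\beta N\ip LM}=\min_y\frac{f(y)}{q\beta}+\frac{\beta r}4 .
\]
The free energy exceeds the maximum by between $0$ and $(\log q)/\beta$. So
$G$ exists and $G\le F_\beta\le G+(\log q)/\beta$. If $L=hI$, symmetry and
convexity show that $y=0$ is a minimizer.

\emph{Scalar paths.} Set $y=0$. Let $t(u)$ be the quantile function of
$d\gamma/\beta$ and take $\rho(u)=q\beta^2r\,t(u)I$. The cascade recursion is
the Cole--Hopf solution of~\eqref{pde}, so
$\Psi(\rho)=\beta\sum_a\Phi(0,Le_a)-q\beta^2r/2$. Also
$\xi^*(\rho)=q\beta^2r\,t^2/2$. The bracket in~\eqref{cm} thus equals
$q\beta(P_\beta(\gamma,L)-\beta r/4)$, which gives the upper bound.

\emph{Scalar paths suffice for $L=hI$.} Let $S_q$ act on $V^q$ by permuting the
$q$ components and the labels simultaneously. This preserves $\nu$ and $\xi$.
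Choose a finite invariant set of vectors $v$ such that the $vv^T$ span the
symmetric matrices, and put
\[
\xi_\epsilon(\pi)=\xi(\pi)+\epsilon\|\pi\|^2
+\epsilon\sum_v\sum_{j\ge1}\frac{\ip v{\pi v}^{2j}}{(2j)!} .
\]
This is an invariant and strongly convex covariance function. Let
$\rho=\nabla\xi_\epsilon(\pi)$ be optimal for it. For $O\in S_q$, the path
$O\rho O^T$ is optimal too.

Now vary the coefficient $b^2$ of a single term $\zeta(\pi)=\ip v{\pi v}^{2j}$.
The limit in~\eqref{cm} is a convex function of $b$ minus a multiple of $b^2$.
Each of our two optimal paths, when frozen, gives an upper bound that touches
it at the original $b>0$. By strong convexity these bounds are differentiable,
with derivatives $-b\int\zeta(\pi)$ and $-b\int\zeta(O\pi O^T)$. The two
derivatives must agree. As this holds for all $j$, the bounded nonnegative
functions $\ip v{\pi(u)v}$ and $\ip v{O\pi(u)O^Tv}$ have the same distribution.
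Both are nondecreasing in $u$, so they are equal almost everywhere.

Hence $\pi$ is invariant. Irreducibility of $V$ gives
$r\sum_a\pi^{aa}(u)=t(u)I$, with $t=\tr\pi\in[0,1]$. So $\rho$ is within
$O_\beta(\epsilon)$ of a scalar path, and the optimal value is within
$O_\beta(\epsilon)$ of the value of that path. Letting $\epsilon\to0$ gives
$F_\beta(hI)=\inf_\gamma P_\beta(\gamma,hI)$.
\end{proof}

\subsection{The optimal order parameter}

We recall the standard calculus for~\eqref{pde}~\cite{AC,JT}. It follows from
the Cole--Hopf formula for step functions $\gamma$, and extends to all $\gamma$
by the bound $|\Phi_\gamma-\Phi_{\gamma'}|\le\frac r2\|\gamma-\gamma'\|_1$. The
function $\Phi(t,\cdot)$ is convex and $S_q$-invariant, and all its derivatives
are bounded. Its gradient lies in the convex hull of the $e_a$.

Let $B$ be Brownian motion in $V$, and let $dX_t=\gamma\nabla\Phi\,dt+dB_t$.
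By It\^o's formula, along this process
\[
d\nabla\Phi=\nabla^2\Phi\,dB,\qquad
d\nabla^2\Phi=-\gamma(\nabla^2\Phi)^2dt+\nabla^3\Phi\,dB .
\]
For $\Gamma(t)=\E|\nabla\Phi(t,X_t)|^2$ and $\ell(t)=\E\Delta\Phi(t,X_t)$, this
gives
\begin{equation}\label{ito}
\Gamma'=\E\|\nabla^2\Phi\|^2,\qquad \ell'=-\gamma\Gamma',\qquad
\Gamma''=\E\big[\|\nabla^3\Phi\|^2-2\gamma\tr(\nabla^2\Phi)^3\big].
\end{equation}

We also need the martingale form of the control
representation~\cite{AC,Mou}. Write $\Phi^*$ for the Legendre transform in $x$.
For $s<s'$, a point $x$ known at time $s$, and any bounded martingale $\alpha$,
\begin{equation}\label{mart}
\E\Phi(s,x)\ge\E\big[\ip{\alpha_{s'}}{x+B_{s'}-B_s}-\Phi^*(s',\alpha_{s'})\big]
+\frac12\int_s^{s'}\gamma\,\E|\alpha_t|^2dt .
\end{equation}
Equality holds for $\alpha_t=\nabla\Phi(t,X_t)$ with $X_s=x$. To see this,
apply It\^o's formula to $\Phi$ along $x+B_t-B_s+\int_s^t\gamma\alpha$, and use
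$\ip\alpha{\nabla\Phi}-\frac12|\nabla\Phi|^2\le\frac12|\alpha|^2$ and Fenchel's
inequality.

By symmetry, the Taylor expansion of $\Phi$ at the origin has the form
\begin{equation}\label{taylor}
\Phi(t,x)=\Phi(t,0)+\frac{\chi(t)}2|x|^2
+\frac{k(t)}{6q}\sum_a\ip x{e_a}^3+\cdots .
\end{equation}
We call $\chi$ the susceptibility and $k$ the skewness. Since
$q^{-1}\sum_a\ip{e_1}{e_a}^3=r(q-2)$, we have
$\|\nabla^3\Phi(t,0)\|^2=r(q-2)k(t)^2$.

Let $\gamma_\beta$ minimize $P_\beta(\cdot,0)$; it exists by compactness in
$L^1$. For this choice, start the process at $X_0=0$, write $\chi_\beta$ and
$k_\beta$ for the coefficients at $t=0$, and put
\[
D(s)=\int_0^s(rt-\Gamma(t))\,dt .
\]

\begin{lemma}\label{opt}
We have $D\ge0$, with equality on the support of $d\gamma_\beta$. Moreover
\[
\chi_\beta=\int_0^1\gamma_\beta\le1,\qquad
\chi_\beta\le\frac2rP_\beta(\gamma_\beta,0).
\]
\end{lemma}

\begin{proof}
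By the Feynman--Kac formula, the derivative of $P_\beta$ in the direction
$\gamma-\gamma_\beta$ is
\[
\frac12\int(\gamma-\gamma_\beta)(\Gamma-rt)\,dt
=\frac12\int D\,d(\gamma-\gamma_\beta).
\]
So $d\gamma_\beta$ is supported on the minimizers of $D$. The point $1$ is not
one of them, because $\Gamma(1)<r$. As $\Gamma(0)=0$, it follows that
$\Gamma(t)=rt$ on the support. Let $s$ be the smallest point of the support. On
$[0,s]$ the function $\Gamma$ is convex by~\eqref{ito}, so $\Gamma(t)\le rt$
there and $D(s)\ge0$. Thus $\min D=0$. Since $D''(0)=r(1-\chi_\beta^2)$, we get
$\chi_\beta\le1$.

The terminal condition gives $\ell(1)=\beta(r-\Gamma(1))$. Integrate
$\ell'=-\gamma_\beta\Gamma'$ by parts, using $\Gamma=rt$ on the support, to get
\[
\ell(t)=r\int_t^1\gamma_\beta+\gamma_\beta(t)(rt-\Gamma(t)).
\]
At $t=0$ this says $\chi_\beta=\int\gamma_\beta$. Finally, use equality
in~\eqref{mart} on $[0,1]$. We have $\E\ip{\alpha_1}{B_1}=\int\ell$ and
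$\Phi^*(1,\alpha_1)\le0$, so
\[
P_\beta(\gamma_\beta,0)\ge\int\ell+\frac12\int\gamma_\beta(\Gamma-rt)
=r\int t\gamma_\beta+\frac\beta2D(1)\ge\frac r2\int\gamma_\beta .
\]
The last step uses that $\gamma_\beta$ is nondecreasing.
\end{proof}

In particular $\gamma_\beta(t)\le1/(1-t)$. So on $[0,3/4]$ the bounded function
$\nabla\Phi$ solves a semilinear heat equation whose coefficient is at most
$4$. Duhamel's formula and induction on the order then give:
\begin{equation}\label{reg}
\text{on $[0,\tfrac12]\times V$, each spatial derivative of
$\Phi_{\gamma_\beta}$ is bounded and Lipschitz in $(t,x)$, uniformly in
$\beta$.}
\end{equation}

\section{Counting Ties}

The next inequality bounds the skewness from below, whatever the pattern of
replica symmetry breaking.

\begin{lemma}\label{ties}
Let $q\ge3$, $\gamma\in\mathcal U_\beta$ and $t<1$. Then
$k(t)\ge\frac12\chi(t)\big(\chi(t)+\gamma(t)\big)$.
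\end{lemma}

\begin{proof}
By approximation, we may assume that on $[t,1)$ the function $\gamma$ is a step
function with values in $(0,\beta)$. For $z\in\R^q$ with mean $\bar z$, put
$\tilde\Phi(t,z)=\bar z+\Phi(t,x)$, where $\ip x{e_a}=z_a-\bar z$. Say that a
finite function $F$ on $\R^q$ has \emph{type} $\mu$ if
\[
F(z)=\E\exp\big(\mu\max_a(z_a+Z_a)\big),
\]
where $Z_1,\dots,Z_q$ are i.i.d.\ conditionally on some auxiliary random
element. We claim that $e^{\mu\tilde\Phi(t,\cdot)}$ has type $\mu=\gamma(t)$.
This is the familiar construction of Ruelle's cascades~\cite{Rue}.

The type is preserved when we multiply by a positive constant, and when we
average over i.i.d.\ Gaussian shifts of the $z_a$. Next, suppose that $F$ has
type $\mu$ and that $0<\mu'<\mu$. Take a Poisson process $(y_j)$ with intensity
$\mu e^{-\mu y}dy$. Attach independent copies $Z^j$ of $Z$ to its points, and
set $Z'_a=\max_j(y_j+Z^j_a)$. The $Z'_a$ are i.i.d.\ given the points and all
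the auxiliary elements, and
\[
\Pr\big[\max_a(z_a+Z'_a)\le y\big]=\exp\big(-e^{-\mu y}F(z)\big).
\]
So $\E\exp(\mu'\max_a(z_a+Z'_a))$ is a constant times $F^{\mu'/\mu}$, which
therefore has type $\mu'$. In the same way, independent Gumbel variables show
that $(\sum_ae^{\beta z_a})^{\mu/\beta}$ has type $\mu$ for $\mu<\beta$. The
Cole--Hopf formula builds $e^{\mu\tilde\Phi}$ from these operations, which
proves the claim.

The last operation is a Gaussian average, so the conditional distribution
function $C$ of $Z_a$ is smooth. We have
$F(z)=\int\mu e^{\mu y}\,\E[1-\prod_aC(y-z_a)]\,dy$, and hence
\begin{equation}\label{Tj}
T_j:=(-1)^{j-1}\partial_1\cdots\partial_jF(0)
=\int\mu e^{\mu y}\,\E\big[C'(y)^jC(y)^{q-j}\big]\,dy .
\end{equation}
Thus $T_j$ is a weighted density of the event that $j$ given labels tie for
first place. The Cauchy--Schwarz inequality gives $T_2^2\le T_1T_3$.

From~\eqref{taylor}, at $z=0$ we have $\partial_1\tilde\Phi=1/q$,
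$\partial_1\partial_2\tilde\Phi=-\chi/q^2$ and
$\partial_1\partial_2\partial_3\tilde\Phi=2k/q^3$. Normalizing $F(0)=1$,
\begin{equation}\label{T123}
T_1=\frac\mu q,\qquad T_2=\frac{\mu(\chi-\mu)}{q^2},\qquad
T_3=\frac{\mu(2k-3\mu\chi+\mu^2)}{q^3}.
\end{equation}
So $(\chi-\mu)^2\le2k-3\mu\chi+\mu^2$, which is the stated inequality.
\end{proof}

\section{Analysis for $q\ge4$}

\subsection{Strict stability at zero overlap}

Choose a sequence $\beta\to\infty$ along which $\chi_\beta\to\chi$,
$k_\beta\to k$, and $\gamma_\beta\to\gamma_\infty$ at the continuity points of
$\gamma_\infty$ in $(0,1)$. From now on $\beta$ belongs to this sequence, and
$\chi$ and $k$ denote these limits.

\begin{proposition}\label{stable}
Let $q\ge4$. Then $0<\chi<1$ and $k\ge\chi^2/2$. There are $t_0,b>0$ such that,
for all large $\beta$,
\[
D(t)\ge bt^2\quad\text{and}\quad\Gamma'(t)\ge b\qquad(0\le t\le t_0).
\]
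In particular $\gamma_\beta$ is constant on $[0,t_0]$.
\end{proposition}

\begin{proof}
Let $g=\gamma_\infty(0+)$. Apply Lemma~\ref{ties} at a continuity point $t$,
and let $\beta\to\infty$ and then $t\to0$. By~\eqref{reg}, we get
$k\ge\chi(\chi+g)/2$.

We claim that $\chi>g$. By Lemma~\ref{opt} and Fatou's lemma, $\chi\ge g$. If
$\chi=g$, then
\[
\int|\gamma_\beta-g|=\chi_\beta-g+2\int(g-\gamma_\beta)_+\to0 .
\]
In that case $\Phi(0,x)$ converges to
$g^{-1}\log\E\exp(g\max_a\ip{x+B_1}{e_a})$, read as the expected maximum when
$g=0$. Its derivatives converge too, by~\eqref{reg}. For this function the
$Z_a$ are i.i.d.\ Gaussians, so $T_2>0$ in~\eqref{Tj}, and~\eqref{T123} gives
$\chi>g$. When $g=0$, the same calculation gives
$\chi=q^2\int C'^2C^{q-2}>0$. This contradiction proves the claim.

Now suppose that $\chi=1$. By~\eqref{ito} and~\eqref{reg}, uniformly in
$\beta$,
\[
\Gamma''(t)=r\big[(q-2)k_\beta^2-2\gamma_\beta(t)\chi_\beta^3\big]+O(\sqrt t).
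\]
Since $g<1$ and $q\ge4$,
\begin{equation}\label{four}
(q-2)k^2-2g\ge\frac{(q-2)(1+g)^2}4-2g
=\frac{(1-g)^2}2+\frac{(q-4)(1+g)^2}4>0 .
\end{equation}
So there are $t_1,b_1>0$ such that $\Gamma''\ge b_1$ on $[0,t_1]$ for all large
$\beta$. Then
\[
D(t_1)\le r(1-\chi_\beta^2)t_1^2/2-b_1t_1^3/6 ,
\]
which is negative for large $\beta$. This contradicts Lemma~\ref{opt}, so
$\chi<1$. The remaining assertions follow from
$\Gamma'(t)=r\chi_\beta^2+O(t)$ and Lemma~\ref{opt}.
\end{proof}

Expansions near the critical temperature have long suggested a gap of this kind
in the Potts glass~\cite{GKS}. The case $q=2$ is different: there the support
of the Parisi measure accumulates at the origin~\cite{Lop}.

\subsection{The response to a weak field}

\begin{proposition}\label{response}
Let $q\ge4$. For all $L$, and for all sufficiently small $h>0$,
\begin{align}
G(L)&\le E_0+\frac\chi2\|L\|^2+K\|L\|^3,\label{up}\\
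G(hI)&\ge E_0+\frac{r\chi}2h^2+\frac{r(q-2)k}6h^3-Kh^{7/2}.\label{low}
\end{align}
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_{\gamma_\beta}$. By Proposition~\ref{parisi},
$P_\beta(\gamma_\beta,0)\to E_0$. Inequality~\eqref{up} follows from
$G(L)\le P_\beta(\gamma_\beta,L)$ together with~\eqref{taylor}
and~\eqref{reg}. In the same way,~\eqref{low} will follow if we show that,
uniformly in large $\beta$,
\begin{equation}\label{goal}
P_\beta(\gamma,hI)\ge P_\beta(\gamma_\beta,hI)-O(h^{7/2})
\qquad\text{for every }\gamma\in\mathcal U_\beta .
\end{equation}
We construct a single martingale that proves this for all $\gamma$
through~\eqref{mart}. The idea is to absorb the field before time $t_0$, so
that afterward the process has exactly its zero-field law.

Write $g=\gamma_\beta(0)\le1$. Decrease $t_0$ if necessary so that $t_0\le1/2$
and $gt_0\nabla^2\Phi(t_0,\cdot)\preceq I/2$. Let $e$ be uniform on
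$\{e_1,\dots,e_q\}$ and independent of $B$. For a martingale $\alpha$ on
$[0,t_0]$, define
\[
J(\alpha,B)=\E\big[\ip{\alpha_{t_0}}{he+B_{t_0}}-\Phi^*(t_0,\alpha_{t_0})\big]
+\frac g2\int_0^{t_0}\E|\alpha_t|^2dt .
\]
Let $X^h$ be the diffusion started at $he$, and let
$\alpha^h_t=\nabla\Phi(t,X^h_t)$. Then $J(\alpha^h,B)=\Phi(0,he_1)$. Write
$\Gamma^h$ and $\ell^h$ for the functions in~\eqref{ito} for this process.

\emph{Step 1: restoring the law at time $t_0$.} On $[0,t_0]$, the function
$e^{g\Phi}$ solves the backward heat equation, and the diffusion is its Doob
transform. Starting from $x$, its law at time $t$ is therefore
\[
e^{g\Phi(t,y)-g\Phi(0,x)}\,\mathcal N(x,tI)(dy).
\]
It follows that $\E_x|\nabla\Phi(t,X_t)|^2$ has bounded second derivatives in
$x$ near $0$. Its gradient at $0$ vanishes by symmetry, so
$\Gamma^h=\Gamma+O(h^2)$ on $[0,t_0]$.

Let $p^h$ be the density of $X^h_{t_0}$. Because $\E e=0$,
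\[
\frac{p^h(y)}{p^0(y)}=e^{g\Phi(0,0)-g\Phi(0,he_1)}\,
\E\,e^{h\ip ey/t_0-rh^2/(2t_0)}=1+O\big(h^2e^{K|y|}\big).
\]
So the relative entropy of $p^h$ with respect to $p^0$ is $O(h^4)$. By our
choice of $t_0$, $-\nabla^2\log p^0\succeq I/(2t_0)$. Talagrand's transport
inequality for strongly log-concave measures~\cite{OV} bounds the squared
Wasserstein distance by $4t_0$ times the relative entropy. Optimal transport
thus gives a function $Y$ of $X^h_{t_0}$ that has density $p^0$ and satisfies
$\E|Y-X^h_{t_0}|^2=O(h^4)$.

Let $\tilde\alpha_t=\E[\nabla\Phi(t_0,Y)\mid e,(B_s)_{s\le t}]$. Then
$\E|\tilde\alpha_t-\alpha^h_t|^2=O(h^4)$. Using
$|\tilde\alpha|^2\ge2\ip{\tilde\alpha}{\alpha^h}-|\alpha^h|^2$ and
$X^h_{t_0}=he+B_{t_0}+g\int\alpha^h$, we find
\begin{align}
J(\tilde\alpha,B)
&\ge\E\big[\Phi(t_0,Y)+\ip{\nabla\Phi(t_0,Y)}{X^h_{t_0}-Y}\big]
-\frac g2\int_0^{t_0}\Gamma^h\notag\\
&\ge\E\Phi(t_0,X^h_{t_0})-\frac g2\int_0^{t_0}\Gamma^h-O(h^4)
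=\Phi(0,he_1)-O(h^4).\label{step1}
\end{align}

Write $d\tilde\alpha=U_t\,dB$, and put $\tilde\ell=\E\tr U$ and
$\tilde\Gamma=\E|\tilde\alpha|^2$. By the It\^o isometry,
$\int_0^{t_0}|\tilde\ell-\ell^h|=O(h^2)$. Also $\tilde\Gamma=\Gamma^h+O(h^2)$
uniformly.

\emph{Step 2: a change of clock.} Put $w(t)=t-t_0/2$ and
$\vartheta(t)=t+\eta\int_0^tw$, so that $\vartheta(t_0)=t_0$. Since
$\Gamma'\ge b$, the integral $\int_0^{t_0}w\tilde\Gamma$ is bounded below by a
positive constant when $h$ is small. We can therefore choose $\eta=O(h^2)$ so
that
\begin{equation}\label{match}
\int_0^{t_0}\tilde\Gamma\vartheta'\,dt=\int_0^{t_0}\Gamma\,dt+h^{7/2}.
\end{equation}
Define $\hat\alpha_{\vartheta(t)}=\tilde\alpha_t$ and
$\hat B_{\vartheta(t)}=\int_0^t\sqrt{\vartheta'}\,dB$. In the time-changed
filtration, $\hat B$ is a Brownian motion and $\hat\alpha$ is a martingale. Its
endpoint is still $\nabla\Phi(t_0,Y)$, and
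\begin{align}
J(\hat\alpha,\hat B)-J(\tilde\alpha,B)
&=\int_0^{t_0}\Big[\tilde\ell\,(\sqrt{\vartheta'}-1)
+\frac g2\tilde\Gamma(\vartheta'-1)\Big]dt\notag\\
&=\frac\eta2\int_0^{t_0}w\,(\tilde\ell+g\tilde\Gamma)\,dt+O(\eta^2)=O(h^4).
\label{step2}
\end{align}
The last equality holds because $\int_0^{t_0}w=0$, while $\ell^h+g\Gamma^h$ is
constant on $[0,t_0]$ by~\eqref{ito}.

\emph{Step 3: comparing with every $\gamma$.} After time $t_0$, extend $\hat B$
by independent increments. Run the diffusion for $\gamma_\beta$ from $Y$, and
let $\hat\alpha$ be $\nabla\Phi$ along it. Then $\hat\Gamma=\E|\hat\alpha|^2$
equals $\Gamma$ on $[t_0,1]$, and equals $\Gamma+O(h^2)$ on $[0,t_0]$. Equality
in~\eqref{mart} on $[t_0,1]$ shows that
\[
J(\hat\alpha,\hat B)
=\E\big[\ip{\hat\alpha_1}{he+\hat B_1}-\Phi^*(1,\hat\alpha_1)\big]
+\frac12\int_0^1\gamma_\beta\hat\Gamma .
\]
Now apply~\eqref{mart} to $\Phi_\gamma$ on $[0,1]$ with the martingale
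$\hat\alpha$. The terminal condition does not depend on $\gamma$, so
\eqref{step1} and~\eqref{step2} give
\[
P_\beta(\gamma,hI)\ge P_\beta(\gamma_\beta,hI)-O(h^4)
+\frac12\int_0^1(\gamma-\gamma_\beta)(\hat\Gamma-rt)\,dt .
\]
The measures $d\gamma$ and $d\gamma_\beta$ have equal mass, so the last
integral is $\int\hat D\,d(\gamma-\gamma_\beta)$, where
\[
\hat D(s)=h^{7/2}+\int_0^s(rt-\hat\Gamma)\,dt .
\]
By~\eqref{match}, $\hat D=D\ge0$ on $[t_0,1]$. On $[0,t_0]$ we have
$\hat D(s)\ge h^{7/2}+bs^2-Kh^2s$, which is nonnegative for small $h$. Hence
$\int\hat D\,d\gamma\ge0$. On the other hand, $d\gamma_\beta$ consists of an
atom $g$ at the origin and a part supported on the zeros of $D$ beyond $t_0$.
So $\int\hat D\,d\gamma_\beta=gh^{7/2}$. This proves~\eqref{goal}.
\end{proof}

\subsection{The two thresholds}

Define
\[
\frac1{\lambda_1}=\sup_{L\ne0}\frac{2(G(L)-E_0)}{\|L\|^2},\qquad
\lambda_2=\frac1\chi>1 .
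\]
By~\eqref{up}, the ratio is at most $\chi+o(1)$ as $L\to0$. It tends to zero as
$\|L\|\to\infty$. Since $k>0$,~\eqref{low} shows that it exceeds $\chi$
somewhere. Thus $0<\lambda_1<\lambda_2$, and the supremum is attained at some
$L_*\ne0$.

In this subsection all labelings are balanced, and $o(1)$ terms tend to zero in
probability, uniformly in $\sigma$. Gaussian concentration, applied on a finite
net of matrices, gives $H(\sigma)/N\le G(L)-\ip L{M(\sigma)}+o(1)$ uniformly
for bounded $L$. Taking $L=\lambda_1M(\sigma)$ and $L=\lambda_2M(\sigma)$
yields
\begin{align}
\hat S_\lambda(\sigma)&\le E_0-\tfrac12(\lambda_1-\lambda)m^2+o(1),\label{b1}\\
\hat S_\lambda(\sigma)&\le E_0-\tfrac12(\lambda_2-\lambda)m^2+Km^3+o(1).
\label{b2}
\end{align}
By~\eqref{b1} with $\lambda=0$, the maximizer of $H$ has $m=o(1)$. So a score
of $E_0-o(1)$ is achieved with vanishing overlap. Also, since
$\ip LM\le\lambda m^2/2+\|L\|^2/(2\lambda)$,
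\begin{equation}\label{b3}
\hat S_\lambda(\sigma_L)\ge G(L)-\frac{\|L\|^2}{2\lambda}-o(1),
\end{equation}
where $\sigma_L$ maximizes $H/N+\ip LM$.

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{univ}, it suffices to show that each excluded range of overlaps
is suboptimal for $\hat S_\lambda$, by a margin that does not depend on
$\lambda$. Put
\[
\lambda'=\frac{\lambda_1+\lambda_2}2,\qquad
\Delta=\frac{\|L_*\|^2}2\Big(\frac1{\lambda_1}-\frac1{\lambda'}\Big)>0 .
\]
Choose $m_*>0$ so that $m_*^2\le\Delta/\lambda'$ and
$Km_*\le(\lambda_2-\lambda')/4$, with $K$ as in~\eqref{b2}.

(a) If $\lambda\le\lambda'$, then by~\eqref{b2} an overlap in $[\epsilon,m_*]$
gives a score of at most $E_0-(\lambda_2-\lambda')\epsilon^2/4+o(1)$. Now let
$\lambda\ge\lambda'$. By~\eqref{b3},
$\hat S_{\lambda'}(\sigma_{L_*})\ge E_0+\Delta-o(1)$. As $H/N\le E_0+o(1)$,
this forces $m(\sigma_{L_*})^2\ge2\Delta/\lambda'-o(1)$, and therefore
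$\hat S_\lambda(\sigma_{L_*})\ge E_0+\Delta\lambda/\lambda'-o(1)$. An overlap
of at most $m_*$ gives a score of at most
$E_0+\Delta\lambda/(2\lambda')+o(1)$. The margin is at least $\Delta/2$.

(b) By~\eqref{b1}, an overlap of at least $\epsilon$ gives a score of at most
$E_0-\epsilon^3/2+o(1)$.

(c) By~\eqref{b3} with $L=L_*$, the best score exceeds $E_0$ by a positive
amount depending only on $q$ and $\epsilon$. An overlap of at most $\epsilon'$
gives a score of at most $E_0+\Lambda\epsilon'^2/2+o(1)$, which is suboptimal
if $\epsilon'$ is small. Now apply (a) with $\epsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Part (a) follows from~\eqref{b2} and Lemma~\ref{univ} once
$2Kx\le(\lambda_2-\lambda)/4$.

For (b), take $L=hI$ with $h$ small. By~\eqref{low} and~\eqref{b3},
$\hat S_\lambda(\sigma_L)$ exceeds $E_0$ by a positive constant. By~\eqref{b1},
the overlap of $\sigma_L$ satisfies
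\[
E_0\le G(hI)\le E_0-\lambda_1m^2/2+h\sqrt r\,m+o(1),
\]
so it is less than $x$ for small $h$. Overlaps of at most $\epsilon$ give
scores of at most $E_0+\lambda\epsilon^2/2+o(1)$. Choose $\epsilon$ small and
apply Lemma~\ref{univ}.

Finally, $H(\sigma)$ has variance $Nr/2$, so a union bound gives
$E_0\le\sqrt{r\log q}$. Taking $\sigma=\tau$ in~\eqref{b1}, where $m^2=r$ and
$H/N=o(1)$, gives $\lambda_1\le2E_0/r$. Lemma~\ref{opt} gives $\chi\le2E_0/r$.
\end{proof}

\section{Analysis for $q=4$}

To prove Theorem~\ref{t3}, we show that in the Gaussian model every estimator
has small overlap when $\lambda$ is just above $1$. The ground state then
cannot have jumped yet.

Let the $\tau_i$ be independent and uniform. Put $s=\lambda^2$, and for $i<j$
let
\[
Y_{ij}=\sqrt{s/N}\,\ip{e_{\tau_i}}{e_{\tau_j}}+(W_{ij}+W_{ji})/\sqrt2 .
\]
Up to a uniform $o(1)$, $\hat S_\lambda(\sigma)$ equals
$N^{-3/2}\sum_{i<j}Y_{ij}\ip{e_{\sigma_i}}{e_{\sigma_j}}$, which is a function
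of $Y$ and $\sigma$ alone. Let $N\mathcal F_N(s)$ be the relative entropy of
the law of $Y$ with respect to its law at $s=0$. It is convex, and
\[
\mathcal F_N'(s)=\frac1{2N^2}\sum_{i<j}
\E\Big(\E\big[\ip{e_{\tau_i}}{e_{\tau_j}}\mid Y\big]^2\Big).
\]
Since $m^2=N^{-2}\sum_{i,j}\ip{e_{\sigma_i}}{e_{\sigma_j}}
\ip{e_{\tau_i}}{e_{\tau_j}}$, the Cauchy--Schwarz inequality shows that every
estimator $\sigma(Y)$ satisfies
\begin{equation}\label{bayes}
\E\,m(\sigma)^2\le2r\sqrt{\mathcal F_N'(s)}+o(1).
\end{equation}

Lelarge and Miolane~\cite{LM} proved that
\[
\mathcal F_N(s)\to\mathcal F(s)
=\max_{Q\succeq0}\Big[\psi(sQ)-\frac s4\|Q\|^2\Big].
\]
Here $\psi(Q)$ is the relative entropy of $Q^{1/2}e+Z$ with respect to $Z$, for
a uniform label vector $e$ and an independent standard Gaussian $Z$. Its
gradient is $\frac12\E[\hat e\hat e^T]$, where $\hat e$ is the posterior mean
of $e$. This matrix is increasing in $Q$, and at $Q=sI$ symmetry gives
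$\E[\hat e\hat e^T]=\omega(s)I$ with $\omega\le1$.

The next inequality appears, in a different normalization, in~\cite{MSS}. We
give a short proof.

\begin{lemma}\label{omega}
For $q=4$, we have $\omega(s)<s$ for all $s>0$.
\end{lemma}

\begin{proof}
Take the $e_a$ to be the vectors in $\{\pm1\}^3$ whose coordinates have product
$1$. Let $t_j$ be the posterior mean of coordinate $j$ given only its own
observation, and put $u=\E t_j^2$. Then $\hat e_1=(t_1+v)/(1+t_1v)$ with
$v=t_2t_3$. The joint law of the $t_j$ has density $1+t_1v$ with respect to the
product of their symmetric marginals. Write $\E_0$ for that product, and
average over the sign of $v$, to get
\[
\omega=\E_0\frac{(t_1+v)^2}{1+t_1v}
=\E_0\frac{t_1^2+v^2-2t_1^2v^2}{1-t_1^2v^2}\le\E_0(t_1^2+v^2)=u+u^2 .
\]
This is the subadditivity bound of~\cite{EKPS}.

It remains to prove $u+u^2<s$. As a process in $s$, the posterior mean
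satisfies the filtering equation $dt_1=y\,dB_s$ with $y=1-t_1^2$. Hence
$u'=\E y^2=:p$, and
\[
p'=4p-6\E y^3\le4p-\frac{6p^2}{1-u}
\]
by Cauchy--Schwarz and $\E y=1-u$. With $z=1/p\ge1$, this gives
\[
(z-1-2u)'\ge\frac6{1-u}-4z-\frac2z .
\]
The right side is Lipschitz in $z\ge1$. At $z=1+2u$ it equals
\[
2u+\frac{6u^2}{1-u}-\frac{8u^2}{1+2u}\ge2u(1-u)>0\qquad(s>0).
\]
Since $z=1+2u$ at $s=0$, Gronwall's inequality gives $z>1+2u$ for $s>0$. So
$(u+u^2)'=(1+2u)/z<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $Q$ be a maximizer in the formula for $\mathcal F(s)$, and let $x$ be its
largest eigenvalue. If $x>0$, stationarity in the direction of the top
eigenvector, together with $Q\preceq xI$, gives $x\le\omega(sx)$. By
Lemma~\ref{omega} and continuity, $x=0$ at $s=1$, and $x\to0$ as
$s\downarrow1$.

The first fact gives $\psi(Q)\le\|Q\|^2/4$ for all $Q$. The second then gives
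$\mathcal F(s)\le s(s-1)\|Q\|^2/4=o(s-1)$. By convexity and
$\mathcal F_N\ge0$,
\[
\limsup_N\mathcal F_N'(1+\epsilon)\le\mathcal F(1+2\epsilon)/\epsilon\to0
\qquad(\epsilon\to0).
\]
So the right side of~\eqref{bayes} is less than $m_*^2/2$ for large $N$ when
$\lambda$ is slightly above $1$. If $\lambda_1\le1$, however, the proof of
Theorem~\ref{t1}(c) shows that for every $\lambda>1$ the balanced maximizer of
$\sum_{i<j}Y_{ij}\ip{e_{\sigma_i}}{e_{\sigma_j}}$ has overlap greater than
$m_*$ with high probability. This contradicts~\eqref{bayes}.
\end{proof}

\section{Discussion}

For $q\ge4$ equal assortative groups at large degree, the jump and the
metastable paramagnetic solution found in~\cite{VMGA} are properties of the
exact ground state. They do not depend on replica symmetry or on a tiebreaking
rule. The correspondence is qualitative. In particular, our $\lambda_1$ is the
point where the accurate solution becomes the global optimum, while the lower
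threshold of the toy model is the point where it first exists.

The case $q=4$ shows that zero-temperature and Bayesian inference can have
transitions of different order. In the Gaussian limit, the overlap of every
estimator tends to zero as $\lambda\downarrow1$, while that of the ground state
jumps at $\lambda_1>1$. In between, polynomial-time algorithms detect the
communities~\cite{AS}, yet the overlap of the minimum $4$-section tends to zero
as $c$ grows. For tensor PCA on the sphere, by contrast, maximum likelihood
attains the optimal threshold~\cite{JLM}.

Several questions remain. The assumption $q\ge4$ enters only in~\eqref{four},
so Theorems~\ref{t1} and~\ref{t2} would extend to $q=3$ if $\chi<1$ there. Our
tie inequality is not strong enough to decide this. Below $\lambda_1$ we have
shown that the overlap tends to zero with increasing $c$, and not that it
vanishes at fixed $c$. Theorem~\ref{t2} describes the energy landscape, and
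does not by itself bound the running time of any algorithm. Finally, we have
not determined whether $\lambda_1$ lies strictly above the
information-theoretic threshold for $q\ge5$.

\end{document}
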